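# Polylogarithmic mixing of Swendsen–Wang dynamics from entropy tensorization on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare cluster dynamics with the single-site heat-bath dynamics for the ferromagnetic $q$-state Potts model without external field, on an arbitrary weighted graph with $n$ vertices. Suppose that the Potts measure satisfies approximate tensorization of entropy with constant $C$. We prove that the Swendsen–Wang dynamics then mixes in a number of steps that is polynomial in $q$, $C$ and $\log n$. No further hypothesis on degrees, couplings, marginals or pinned measures is needed. We also prove that the random-cluster measure satisfies approximate tensorization with constant $1+2qC$.

As consequences we obtain polylogarithmic Swendsen–Wang mixing for fixed $q$ under Hayes' eigenvalue condition, and for all ferromagnetic Ising models with bounded couplings and bounded susceptibility.

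## 1. Introduction and results

Let $G=(V,E)$ be a graph with $n\ge2$ vertices and $m$ edges, let $J_e>0$ be couplings, and let $q\ge2$ be an integer. The *Potts measure* is
$$\pi(\sigma)\propto\exp\Big(\sum_{e\in E(\sigma)}J_e\Big),\qquad \sigma\in[q]^V,$$
where $E(\sigma)$ is the set of monochromatic edges. The case $J_e\equiv\beta$ is the model at inverse temperature $\beta$.

The *heat-bath dynamics* $P_{\rm HB}$ resamples the color of one random vertex, given all other colors. The *Swendsen–Wang dynamics* $P_{\rm SW}$ keeps each monochromatic edge $e$ with probability $1-e^{-J_e}$ and recolors the resulting clusters independently and uniformly. One Swendsen–Wang step costs about as much as a sweep of $n$ heat-bath steps. So one would like to know whether a few Swendsen–Wang steps suffice whenever a few sweeps do.

Ullrich [U, Thm. 3.1] compared the spectral gaps on graphs of maximum degree $\Delta$:
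$$\lambda(P_{\rm SW})\ge q^{-1}(qe^{2\beta})^{-2\Delta}\lambda(P_{\rm HB}).$$
He conjectured that a factor $n$ can be gained and that the dependence on the parameters can be improved [U, Rem. 3.2]. Blanca, Gheissari, Park and Zhang [BGPZ] recently obtained the factor $n$ on graphs of bounded degree, for spectral gaps and for modified log-Sobolev constants.

Another line of work derives fast Swendsen–Wang mixing from correlation bounds that hold under all pinnings. It covers lattices [BCP+], graphs of bounded degree [BCC+], and unbounded degrees [BZ, GP]. The general theorems of [BZ, GP] assume that all conditional marginals are at least some $b>0$. For the Potts model this forces $\beta\Delta\le\log(1/b)$. The heat-bath dynamics can be optimal far outside this range, for instance on planar graphs with $\beta\Delta$ of order $\sqrt\Delta$ [Ha]. For $q=2$ a bound polynomial in $n$ is known on every graph [GJ].

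We remove the restrictions on the graph and the temperature. Our only hypothesis is *approximate tensorization of entropy* for $\pi$ itself:
$$\operatorname{Ent}f\le C\sum_{v\in V}\operatorname{Ent}(f\mid\sigma_{V\setminus v})\qquad\text{for all }f\ge0.\tag{AT}$$
Necessarily $C\ge1$. This inequality is the standard route to $O(n\log n)$ mixing of the heat-bath dynamics, see [CLV].

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, for every graph, all couplings and every $q\ge2$, (AT) implies*
$$t_{\rm mix}(P_{\rm SW})\le c_0\,q^{36}C^{24}\log^{37}(qCn).$$

For fixed $q$, the Swendsen–Wang mixing time is therefore polylogarithmic whenever $C$ is, and it is $n^{o(1)}$ whenever $C$ is. A comparison of spectral gaps alone would not give this, since passing from the gap to the mixing time costs a factor of order at least $n$.

The exponents have not been optimized, and for bounded degrees the results quoted above are sharper. We do not prove a comparison that is linear in $C$ for the Swendsen–Wang dynamics. For the heat-bath dynamics $\tilde P_{\rm HB}$ of the random-cluster model, which resamples one random edge, we do.

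**Theorem 3.1.** *If (AT) holds, then the random-cluster measure satisfies approximate tensorization over the edges with constant $1+2qC$. In particular, $t_{\rm mix}(\tilde P_{\rm HB})=O(qCm\log(qm))$.*

Theorem 3.1 is also the first step towards Theorem 4.1. It reduces the problem to the effect of adding a single edge between two clusters. Recoloring controls all such edges at once, except those in families of clusters that are strongly coupled to one another. The main work is to show that these *heavy* edges have small total weight under every distribution whose entropy decreases slowly. We show that they can be predicted from a slightly thinned configuration. We then adapt the fluctuation argument of Aizenman, Kesten and Newman [AKN] to the predicted edges.

Section 5 gives three applications:

- polylogarithmic Swendsen–Wang mixing under the eigenvalue condition used in [U], with no dependence on the degree;
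- the same for Ising models with bounded couplings and bounded susceptibility;
- $O(m\log m)$ mixing of $\tilde P_{\rm HB}$ on graphs of bounded genus, for fixed $q$, when the dual model satisfies (AT) with a bounded constant.

## 2. Detailed introduction

### 2.1. Entropy and mixing time

The mixing time is the first time at which the total variation distance to equilibrium is at most $1/(2e)$ from every initial state.

The function $\varphi(a,b)=a\log(a/b)-a+b$ is nonnegative and jointly convex. For a random variable $X\ge0$ and a $\sigma$-field $\mathcal F$ we define the number
$$\operatorname{Ent}(X\mid\mathcal F)=\mathbb E\,\varphi\big(X,\mathbb E[X\mid\mathcal F]\big).$$
We write $\operatorname{Ent}X$ if $\mathcal F$ is trivial. The following facts are standard, see [BLM, Ch. 4] and [HS].

**(E1)** $\operatorname{Ent}(X\mid\mathcal F)$ is the minimum of $\mathbb E\varphi(X,Y)$ over $\mathcal F$-measurable $Y\ge0$. Hence it decreases when $\mathcal F$ grows. Moreover, $\operatorname{Ent}X=\operatorname{Ent}(X\mid\mathcal F)+\operatorname{Ent}\mathbb E[X\mid\mathcal F]$.

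**(E2)** If $\xi_1,\dots,\xi_k$ are independent, then $\sum_i\operatorname{Ent}\mathbb E[X\mid\xi_i]\le\operatorname{Ent}X$. If $X$ is a function of them, then also $\operatorname{Ent}X\le\sum_i\operatorname{Ent}(X\mid\xi_j,\,j\ne i)$.

**(E3)** If $\mathbb EX=1$ and $\mathbb E[e^Y\mid\mathcal F]\le a$, then $\mathbb E[XY]\le\operatorname{Ent}(X\mid\mathcal F)+\log a$.

**(E4)** Reweighting a measure by a function with values in $[a,b]\subset(0,\infty)$ multiplies its tensorization constant by at most $b/a$.

### 2.2. The models

We use the Edwards–Sokal coupling [ES] in Poisson form. Let $\sigma\sim\pi$. Given $\sigma$, let $\omega_e$, $e\in E$, be independent Poisson variables with means $J_e\mathbf 1(e\in E(\sigma))$. We regard $\omega$ as a multigraph on $V$ and call its connected components *clusters*. If $c(\omega)$ is their number, then
$$\mathbb P(\omega)\propto q^{c(\omega)}\prod_eJ_e^{\omega_e}/\omega_e!\,.$$
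The support $A$ of $\omega$ has the *random-cluster* law
$$\mu(A)\propto q^{c(A)}\prod_{e\in A}(e^{J_e}-1).$$
Given $\omega$, the clusters have independent uniform colors. Thus
$$P_{\rm SW}f=\mathbb E\big[\,\mathbb E[f\mid A]\bigm|\sigma\big].$$
This operator is self-adjoint, so it also describes the evolution of densities.

Let $J$ also denote the symmetric $V\times V$ matrix of couplings, with parallel edges added and loops ignored. We write $\|\cdot\|$ for the Euclidean operator norm and $J(F)=\sum_{e\in F}J_e$. We need the following notation for clusters.

- $K_x$ is the cluster of $x$, and $\Gamma(x,y)=\mathbb P(y\in K_x)$.
- $X_S$ is the union of the clusters meeting $S\subset V$, identified with its indicator vector.
- For a family $\mathcal S$ of clusters, $[\mathcal S]$ is the set of edges of $G$ that join two different members, and $J(\mathcal S)=J([\mathcal S])$.
- $\mathcal D_U$ is the event that the vertices of $U$ lie in different clusters. On this event, $J_U=J(\{K_x:x\in U\})$.

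### 2.3. Known results

Given the clusters that meet a set $S$, the rest of $A$ has the random-cluster law of the graph induced on $V\setminus X_S$. This law is stochastically dominated by $\mu$, see [G, Lemmas 4.13 and 4.14]. Applying this once, respectively repeatedly, gives two inequalities.

**Lemma 2.1.** *(a) Let $X'_T$ be an independent copy of $X_T$. If $\Phi\ge0$ is increasing in its second argument, then*
$$\mathbb E[\Phi(X_S,X_T);\,X_S\cap X_T=\emptyset]\le\mathbb E\,\Phi(X_S,X_T').$$
*(b) For any vertices $y_x$, $x\in U$, we have $\mathbb P(\mathcal D_U,\ y_x\in K_x\text{ for all }x\in U)\le\prod_{x\in U}\Gamma(x,y_x)$.*

Given all other edges, $e$ belongs to $A$ with probability at least $(e^{J_e}-1)/(e^{J_e}-1+q)$. Hence, for $e=\{u,v\}$,
$$\Gamma(u,v)\ge\frac{e^{J_e}-1}{e^{J_e}-1+q}\ge\frac{J_e}{J_e+q}.\tag{2.1}$$

## 3. Comparison of the two heat-bath dynamics

Loops and parallel edges are allowed in this section.

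**Theorem 3.1.** *If (AT) holds, then every function $g\ge0$ of $A$ satisfies*
$$\operatorname{Ent}g\le(1+2qC)\sum_{e\in E}\operatorname{Ent}(g\mid A\setminus e).$$
*In particular, $t_{\rm mix}(\tilde P_{\rm HB})=O(qCm\log(qm))$.*

Entropy factorization was transferred from spins to bonds through the joint measure in [BCP+], with constants that depend on the degree and the temperature. See also [CGG+]. To avoid this dependence, we condition on the bonds outside a star but not on the colors.

*Proof.* Let $h=\mathbb E[g\mid\sigma]$, so that $\operatorname{Ent}g=\operatorname{Ent}(g\mid\sigma)+\operatorname{Ent}h$. The edges are independent given $\sigma$. By (E2) and (E1),
$$\operatorname{Ent}(g\mid\sigma)\le\sum_e\operatorname{Ent}(g\mid\sigma,A\setminus e)\le\sum_e\operatorname{Ent}(g\mid A\setminus e).$$

Fix a vertex $v$. Let $A^v$ be $A$ without the edges at $v$, and let $g_v=\mathbb E[g\mid A^v]$. The law of $A^v$ given $\sigma$ does not depend on $\sigma_v$, so neither does $\mathbb E[g_v\mid\sigma]$. By (E1) and joint convexity,
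$$\operatorname{Ent}(h\mid\sigma_{V\setminus v})\le\mathbb E\varphi\big(h,\mathbb E[g_v\mid\sigma]\big)\le\mathbb E\varphi(g,g_v)=\operatorname{Ent}(g\mid A^v).$$

Given $A^v$, group the non-loop edges at $v$ according to the cluster of $A^v$ that contains their other endpoint. Then $c(A^v)-c(A)$ is the number of groups that meet $A$. So the groups and the loops are conditionally independent, and the law of each group is a product measure reweighted by a function with values in $\{1/q,1\}$. By (E2) and (E4),
$$\operatorname{Ent}(g\mid A^v)\le q\sum_{e\ni v}\operatorname{Ent}(g\mid A\setminus e).$$
Applying (AT) to $h$ proves the inequality.

By convexity, each step of $\tilde P_{\rm HB}$ therefore contracts entropy by the factor $1-1/((1+2qC)m)$. After $O(m\log(2m))$ steps, every edge has been updated with probability at least $0.99$. On that event the law has density at most $q^m$ with respect to $\mu$. To see this, consider the last update of each edge, and note that the conditional probability of either state of an edge varies by a factor of at most $q$. Pinsker's inequality completes the proof. ∎

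**Remark 3.2.** The same proof with $\varphi(a,b)=(a-b)^2$ gives $m\,\lambda(\tilde P_{\rm HB})\ge n\,\lambda(P_{\rm HB})/(2q+1)$ on every graph.

## 4. Comparison with Swendsen–Wang dynamics

**Theorem 4.1.** *There is an absolute constant $c_0$ such that, for every graph, all couplings and every $q\ge2$, (AT) implies*
$$t_{\rm mix}(P_{\rm SW})\le c_0\,q^{36}C^{24}\log^{37}(qCn).$$

Deleting loops and merging parallel edges changes neither $\pi$ nor $P_{\rm SW}$, so we take $G$ simple. We assume (AT) throughout this section and set
$$\ell=\log(qCn)>1,\qquad \Lambda=\lceil1000\,q^3C^2\ell^3\rceil .$$

A *$\delta$-marking* marks each edge of the multigraph $\omega$ independently with probability $\delta$. We write $\omega=\omega^\circ+\omega^\bullet$, where $\omega^\bullet$ is the marked part. The symbols $K_x^\circ$, $\mathcal D_U^\circ$ and $J_U^\circ$ refer to $\omega^\circ$.

### 4.1. Technical lemmas

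All estimates of this subsection concern the equilibrium measure.

**Lemma 4.2.** *(a) For every $S\subset V$ and every event $\mathcal E$ of positive probability,*
$$\big|\mathbb E[X_S\mid\mathcal E]\big|^2\le2C\log\big(q^{|S|}/\mathbb P(\mathcal E)\big).$$
*(b) We have $\|\Gamma\|\le qC/2$, $\ e^{J_e}\le2qC$ for all $e$, and $\|J\|\le q^2C\ell$.*

*Proof.* For $y\in\mathbb R^V$ let $F=\sum_vy_v(\mathbf 1(\sigma_v=1)-1/q)$. A variable $Y$ with values in an interval of length $a$ satisfies $\operatorname{Ent}e^{Y}\le\frac{a^2}8\mathbb Ee^Y$. So (AT) gives $\operatorname{Ent}e^{tF}\le\frac C8t^2|y|^2\,\mathbb Ee^{tF}$. Herbst's argument [BLM, Sec. 6.1] yields
$$\mathbb Ee^F\le e^{C|y|^2/8}.\tag{4.1}$$

(a) Given $\omega$, all clusters meeting $S$ have color 1 with probability at least $q^{-|S|}$. Jensen's inequality for the other colors gives
$$\mathbb E[e^F\mid\omega]\ge q^{-|S|}e^{(1-1/q)\langle y,X_S\rangle}.$$
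After rescaling $y$ we obtain $\mathbb Ee^{\langle y,X_S\rangle}\le q^{|S|}e^{C|y|^2/2}$. With $z=\mathbb E[X_S\mid\mathcal E]$, a second use of Jensen's inequality gives
$$\langle y,z\rangle\le\log\big(q^{|S|}/\mathbb P(\mathcal E)\big)+C|y|^2/2.$$
Take $y=z/C$.

(b) The second-order term of (4.1) gives $\frac{q-1}{q^2}\langle y,\Gamma y\rangle=\operatorname{Var}F\le C|y|^2/4$. This is the first bound.

Linearizing (AT) gives the corresponding inequality for variances. Apply it to $\mathbf 1(\sigma_u=1)$. For $e=\{u,v\}$ we get
$$\tfrac{q-1}{q^2}\le C\,\mathbb E\big(\mathbf 1(\sigma_u=1)-\mathbf 1(\sigma_v=1)\big)^2=2C\,\tfrac{q-1}{q^2}\big(1-\Gamma(u,v)\big).$$
By (2.1), $e^{J_e}\le2qC$, and so $J_e\le\ell$. By (2.1) again, $J_e\le(\ell+q)\Gamma(u,v)\le2q\ell\,\Gamma(u,v)$. Both matrices have nonnegative entries, so $\|J\|\le2q\ell\|\Gamma\|$. ∎

The next lemma transfers estimates from $\omega$ to $\omega^\circ$.

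**Lemma 4.3.** *Let $U\subset V$ and $F\subset E$. Let $\Phi\ge0$ be an increasing function of a tuple of disjoint vertex sets indexed by $U$. For a $\delta$-marking, let $\mathcal E$ be the event that $\mathcal D_U^\circ$ holds and that every $e\in F$ has $\omega^\bullet_e\ge1$ and joins two of the clusters $K_x^\circ$, $x\in U$. Then*
$$\mathbb E\big[\Phi((K_x^\circ)_{x\in U});\mathcal E\big]\le\prod_{e\in F}(\delta J_e)\cdot\mathbb E\big[\Phi((K_x)_{x\in U})\,e^{\delta J_U};\mathcal D_U\big].$$

*Proof.* On $\mathcal E$, add the marked edges to $\omega^\circ$ in a fixed order, skipping each edge that would connect two vertices of $U$. Let $\eta$ be the multiset of skipped edges, and let $\omega'=\omega-\eta$.

Then $\omega'\in\mathcal D_U$, and the cluster of $x\in U$ in $\omega'$ contains $K_x^\circ$. Every edge of $\eta$ joins two of these clusters, and $\eta_e\ge1$ for $e\in F$. We have
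$$\mathbb P(\omega^\circ,\omega^\bullet)\propto q^{c(\omega)}\prod_e\frac{((1-\delta)J_e)^{\omega_e^\circ}}{\omega_e^\circ!}\,\frac{(\delta J_e)^{\omega_e^\bullet}}{\omega_e^\bullet!}$$
and $c(\omega)\le c(\omega')$. Therefore
$$\mathbb P(\omega^\circ,\omega^\bullet)\le\mathbb P(\omega^\circ,\omega^\bullet-\eta)\prod_e(\delta J_e)^{\eta_e}/\eta_e!\,.$$
Sum first over the possible $\eta$, with $(\omega^\circ,\omega^\bullet-\eta)$ fixed, and use $e^t-1\le te^t$ for the edges of $F$. ∎

Clusters can be large even for bounded $C$, because of vertices of high degree. We therefore measure the coupling between clusters instead of their size. Define
$$R(\omega)=\max_{\mathcal S}\big(J(\mathcal S)/\Lambda-|\mathcal S|\big)\ge0,$$
where $\mathcal S$ runs over all families of clusters of $\omega$, including the empty one.

**Lemma 4.4.** *For $0\le\delta\le\Lambda^{-2}$ we have $\mathbb Ee^{R(\omega^\circ)}\le2$. In particular, $\mathbb Ee^{R(\omega)}\le2$.*

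*Proof.* Let $k\ge1$ and $|S|\le k$. For $u\in V^r$ let $\mathcal E_u=\{u_1,\dots,u_r\in X_S\}$ and $p_u=\mathbb P(\mathcal E_u)$. Put
$$a_r=\sum_{u\in V^r}p_u^2=\big|\mathbb EX_S^{\otimes r}\big|^2,\qquad a_0=1.$$
By Lemma 4.2(a),
$$a_{r+1}=\sum_up_u^2\,\big|\mathbb E[X_S\mid\mathcal E_u]\big|^2\le2C\sum_up_u^2\log(q^k/p_u).$$
If $p_u\ge n^{-r}$, the logarithm is at most $(k+r)\ell$. Otherwise $p_u^2\log(q^k/p_u)\le2k\ell n^{-r}$. Hence $a_{r+1}\le6C\ell(k+r)\max(a_r,1)$, and so
$$a_r\le(6C\ell)^r\,k(k+1)\cdots(k+r-1).$$
For $|S|,|T|\le k$ it follows that
$$\mathbb E\langle X_S,JX_T'\rangle^r=\big\langle\mathbb EX_S^{\otimes r},J^{\otimes r}\,\mathbb EX_T^{\otimes r}\big\rangle\le(6C\ell\|J\|)^r\,k(k+1)\cdots(k+r-1).$$
Let $s=1/(12q^2C^2\ell^2)$. Lemma 4.2(b) and the binomial series give $\mathbb Ee^{s\langle X_S,JX_T'\rangle}\le2^k$.

Now let $|U|=k$. On $\mathcal D_U$, some partition $U=S\cup T$ satisfies $\langle X_S,JX_T\rangle\ge J_U/2$. Summing over partitions and using Lemma 2.1(a), we obtain $\mathbb E[e^{sJ_U/2};\mathcal D_U]\le4^k$. Since $\delta\le s/4$, Lemma 4.3 with $F=\emptyset$ gives
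$$\mathbb E\big[e^{sJ_U^\circ/4};\mathcal D_U^\circ\big]\le4^k.$$
Finally, $\kappa=s\Lambda/4$ is at least $\log(8n)>1$. Therefore
$$\mathbb Ee^{R(\omega^\circ)}\le\mathbb Ee^{\kappa R(\omega^\circ)}\le\sum_{k\ge0}(4ne^{-\kappa})^k\le2.\qquad∎$$

Next we bound the effect of deleting the marked edges. For $U\subset V$, consider the sub-multigraphs of $\omega$ in which two vertices of $U$ are connected whenever they are connected in $\omega$. Let $d(U)$ be the least number of marked edges in such a sub-multigraph.

**Lemma 4.5.** *For $\delta=\Lambda^{-2}$ there is a random variable $Q$ with $\mathbb Ee^Q\le2$ such that $d(U)\le Q+2\ell|U|$ for all $U\subset V$.*

*Proof.* Consider the quotient graph whose vertices are the clusters of $\omega^\circ$ and whose edges are the marked edges. A *system* consists of $j\ge0$ vertex-disjoint paths in this graph, of lengths $L_1,\dots,L_j\ge1$. Let $L=\sum_iL_i$, and let $Q$ be the maximum of $L-j\log n$ over all systems.

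A minimal set of marked edges that restores the connections of $U$ is a forest in the quotient graph. It has at least $d(U)$ edges and at most $|U|$ leaves. Its vertices can be covered by at most $|U|$ disjoint paths, and these contain at least $d(U)-|U|$ edges. Thus $d(U)\le Q+(1+\log n)|U|\le Q+2\ell|U|$.

To bound $\mathbb Ee^Q$, fix $j\ge1$ and the lengths. Describe each path by its oriented edges $u_1v_1,u_2v_2,\dots$ of $G$, where $u_{i+1}\in K^\circ_{v_i}$. Apply Lemma 4.3 with the following choices:

- $F$ is the set of all these edges;
- the root set $W$ consists of $u_1,v_1,v_2,\dots$ for every path, so $|W|\le2L$;
- $\Phi$ is the indicator that $u_{i+1}\in K_{v_i}$ for all consecutive edges.

The probability that this system occurs is then at most
$$\prod_{e\in F}(\delta J_e)\cdot\mathbb E[\Phi\,e^{\delta J_W};\mathcal D_W].$$
With $R=R(\omega)$ we have $\delta J_W\le(R+2L)/\Lambda$. If $R\le2L\log n$, then $e^{\delta J_W}\le e^L$. Otherwise $e^{\delta J_W}\le e^{L+R/2}\le e^Ln^{-L}e^R$. By Lemmas 2.1(b) and 4.4,
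$$\mathbb E[\Phi\,e^{\delta J_W};\mathcal D_W]\le e^L\Big(\prod\Gamma(v_i,u_{i+1})+2n^{-L}\Big).$$

Now sum over the oriented edges, using $\|J\|\le\|J\|\|\Gamma\|\le\Lambda$. The expected number of systems with the given lengths is at most
$$(e\delta)^L\Big(\prod_{i=1}^j\big\langle\mathbf 1,J(\Gamma J)^{L_i-1}\mathbf 1\big\rangle+2n^{-L}\langle\mathbf 1,J\mathbf 1\rangle^L\Big)\le(e/\Lambda)^L(n^j+2)\le2n^j(e/\Lambda)^L.$$
Hence
$$\mathbb Ee^Q\le1+2\sum_{j\ge1}\Big(\sum_{L\ge1}(e^2/\Lambda)^L\Big)^j\le2.\qquad∎$$

### 4.2. Light and heavy edges

For $M\ge2\Lambda$, the *$M$-core* of a configuration is a family $\mathcal S$ of its clusters that maximizes $J(\mathcal S)-M|\mathcal S|$. Ties are broken by a fixed rule. For every family $\mathcal T$ of clusters, maximality gives
$$J(\mathcal S\cup\mathcal T)-J(\mathcal S)\le M|\mathcal T|.\tag{4.2}$$
Also $M|\mathcal S|\le J(\mathcal S)\le\Lambda(R+|\mathcal S|)$, which implies
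$$M|\mathcal S|\le J(\mathcal S)\le2\Lambda R.\tag{4.3}$$

From now on $M=\Lambda^{11}$ and $\mathcal S$ is the $M$-core of $\omega$. The edges of $B=[\mathcal S]$ are *heavy*. All other edges between different clusters are *light*.

Fix a probability density $f$ with respect to $\pi$, and put
$$g=\mathbb E[f\mid A],\qquad D_1=\operatorname{Ent}(f\mid A),\qquad D_2=\operatorname{Ent}(g\mid\sigma),\qquad H=\operatorname{Ent}g+1.$$
By (E1),
$$\operatorname{Ent}f=\operatorname{Ent}g+D_1,\qquad \operatorname{Ent}f-\operatorname{Ent}(P_{\rm SW}f)=D_1+D_2.$$
We write $\mathbb E_g[Y]=\mathbb E[gY]$. The first lemma shows that recoloring controls the light edges.

**Lemma 4.6.** $\ \operatorname{Ent}g\le6q^2C^2\big(2MD_1+\log q\cdot\mathbb E_gJ(B)\big)$.

*Proof.* Fix $A$. For an edge $e$ between different clusters, let $\xi_e=\mathbf 1(e\in E(\sigma))$ and
$$I_e=\mathbb E\big[\varphi\big(\mathbb E[f\mid A,\xi_e],g(A)\big)\bigm|A\big].$$
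Let $I_e=0$ for all other edges. In the first case, $\xi_e=1$ has conditional probability $1/q$, and $g(A\cup e)=\mathbb E[f\mid A,\xi_e=1]$. Therefore
$$q^{-1}\varphi\big(g(A\cup e),g(A)\big)\le I_e\le g(A)\log q.\tag{4.4}$$
In this case we also have $\mu(A\cup e)=\mu(A)(e^{J_e}-1)/q$. Adding an edge inside a cluster does not change $g$. So (E1) and Lemma 4.2(b) give
$$\operatorname{Ent}(g\mid A\setminus e)\le\mathbb E\varphi\big(g(A),g(A\setminus e)\big)\le(e^{J_e}-1)\,\mathbb EI_e\le2qCJ_e\,\mathbb EI_e.$$
By Theorem 3.1,
$$\operatorname{Ent}g\le6q^2C^2\,\mathbb E\sum_eJ_eI_e.$$
By (4.4), the heavy edges contribute at most $\log q\cdot\mathbb E_gJ(B)$ to this expectation.

By (4.2), every nonempty family $\mathcal T$ disjoint from $\mathcal S$ has a member whose total coupling to the rest of $\mathcal S\cup\mathcal T$ is at most $2M$. We can therefore order the clusters, with those of $\mathcal S$ last, so that each cluster outside $\mathcal S$ has coupling at most $2M$ to later clusters.

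Let each cluster outside $\mathcal S$ choose at most one edge to a later cluster, choosing $e$ with probability $J_e/(2M)$. The chosen edges form a forest on the set of clusters, so their variables $\xi_e$ are independent given $A$. Apply (E2), and average over the choice and over $A$. This gives
$$\mathbb E\sum_{e\text{ light}}J_eI_e\le2MD_1.\qquad∎$$

By (4.3), Lemma 4.4 and (E3),
$$\mathbb E_gJ(B)\le2\Lambda H,\qquad\mathbb E_g|\mathcal S|\le2\Lambda^{-10}H.\tag{4.5}$$
To use Lemma 4.6 we need a small coefficient in front of $H$ in the first bound. This is the main step.

**Lemma 4.7.** $\ \mathbb E_gJ(B)\le q\big(14H/\Lambda+6\Lambda^8(D_2+2)\big)$.

*Proof.* Take a $\delta$-marking with $\delta=\Lambda^{-6}$. Let $\mathcal S^\circ$ be the $2\Lambda$-core of $\omega^\circ$, and let $Z=[\mathcal S^\circ]$. As in (4.5),
$$\mathbb E_gJ(Z)\le2\Lambda H.\tag{4.6}$$
Since $g$ is a function of $\omega$, weighting by $g$ does not change the law of the colors and the marks given $\omega$. In particular, each heavy edge is monochromatic with conditional probability $1/q$. Hence
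$$q^{-1}\,\mathbb E_gJ(B)\le\mathbb E_gJ(B\setminus Z)+\mathbb E_gJ\big(B\cap Z\cap E(\sigma)\big).\tag{4.7}$$

*Step 1: the weight of the heavy edges outside $Z$.* Given $\omega$, select each $e\in B$ with probability $1-e^{-J_e}$, independently of everything else. Let $U$ be the set of endpoints of the selected edges, so that $\mathbb E_g|U|\le4\Lambda H$ by (4.5). Let $\mathcal T$ be the family of clusters of $\omega^\circ$ that meet $U$.

The endpoints of a heavy edge lie in different clusters of $\omega^\circ$. By (4.2) for $\mathcal S^\circ$, the edges of $B\setminus Z$ that join two members of $\mathcal T$ have total weight at most $2\Lambda|\mathcal T|$.

For a cluster $K$ of $\omega^\circ$, let $b_K$ be the weight of the heavy edges that touch it. Given $\omega$ and the marks, $K\notin\mathcal T$ with probability $e^{-b_K}$. So the heavy edges that touch a cluster outside $\mathcal T$ have conditional expected weight at most
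$$\sum_Kb_Ke^{-b_K}\le\sum_K(1-e^{-b_K}).$$
The right side is the conditional expectation of $|\mathcal T|$. Altogether,
$$\mathbb E_gJ(B\setminus Z)\le3\Lambda\,\mathbb E_g|\mathcal T|.$$

Adding $d(U)$ suitable marked edges to $\omega^\circ$ merges $\mathcal T$ into at most $|\mathcal S|$ clusters. Thus $|\mathcal T|\le|\mathcal S|+d(U)$.

For fixed $\omega$ and $U$, the number $d(U)$ is a minimum of additive functions of the set of marks, so it is superadditive. A $\Lambda^{-2}$-marking can be split into $\Lambda^4$ disjoint sets, each distributed as a $\delta$-marking. Lemma 4.5 and (E3) therefore give
$$\mathbb E_g\,d(U)\le\Lambda^{-4}(H+8\ell\Lambda H).$$
Together with (4.5) this yields $\mathbb E_g|\mathcal T|\le10\ell\Lambda^{-3}H$, and so
$$\mathbb E_gJ(B\setminus Z)\le H/\Lambda.\tag{4.8}$$

*Step 2: the monochromatic heavy edges in $Z$.* Here we follow the idea of [AKN]. Condition on $(\sigma,\omega^\circ)$, which determines $Z$. Under $\mathbb P$ the variables $\omega_e^\bullet$ are then independent and Poisson, with means $\delta J_e\mathbf 1(e\in E(\sigma))$. Put $x_e=\delta J_e\mathbf 1(e\in Z\cap E(\sigma))$ and $x(F)=\sum_{e\in F}x_e$. For $S\subset V$ define
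$$\zeta(S)=\sum_{e\in Z:\ e\cap X_S\ne\emptyset}(\omega_e^\bullet-x_e).$$

Explore $X_S$ by revealing the variables $\omega^\bullet_e$ one at a time, always on an edge that touches the part found so far. This reveals exactly the edges that touch $X_S$. Let $\theta=\Lambda^{-2}$. Since $e^{\pm\theta}-1\mp\theta\le\theta^2$, optional stopping gives
$$\mathbb E\big[e^{\pm\theta\zeta(S)-\theta^2x(Z)}\bigm|\sigma,\omega^\circ\big]\le1.$$
Consequently,
$$Y=\max_{S\subset V}\big(\theta|\zeta(S)|-\theta^2x(Z)-|S|\log n\big)$$
satisfies $\mathbb E[e^Y\mid\sigma,\omega^\circ]\le2(1+1/n)^n\le e^2$. By (E3) and (E1),
$$\mathbb E_gY\le\operatorname{Ent}(g\mid\sigma,\omega^\circ)+2\le D_2+2.\tag{4.9}$$

Choose one vertex in each member of $\mathcal S$. Split these vertices into sets $S$ and $T$ such that the set $F$ of edges between $X_S$ and $X_T$ has $x(F)\ge x(B)/2$. The edges of $F$ are exactly those that touch both $X_S$ and $X_T$, and $\omega^\bullet$ vanishes on them. Thus
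$$x(F)=\zeta(S\cup T)-\zeta(S)-\zeta(T)\le\theta^{-1}\big(3Y+3\theta^2x(Z)+2|\mathcal S|\log n\big).$$
It follows that
$$J\big(B\cap Z\cap E(\sigma)\big)\le6\theta J(Z)+\frac{6Y+4|\mathcal S|\log n}{\theta\delta}.$$
By (4.5), (4.6) and (4.9), the $\mathbb E_g$-expectation of the right side is at most $13H/\Lambda+6\Lambda^8(D_2+2)$. Combining this with (4.7) and (4.8) proves the lemma. ∎

### 4.3. Proof of Theorem 4.1

Both $12q^2C^2$ and $6q^3C^2\log q$ are at most $\Lambda/100$. Lemmas 4.6 and 4.7 give
$$\operatorname{Ent}g\le\frac{\Lambda}{100}\Big(\Lambda^{11}D_1+\frac{14(\operatorname{Ent}g+1)}\Lambda+6\Lambda^8(D_2+2)\Big).$$
Absorbing $\operatorname{Ent}g$ into the left side and adding $D_1$, we obtain $\operatorname{Ent}f\le\Lambda^{12}(D_1+D_2+1)$. That is, every probability density $f$ satisfies
$$\operatorname{Ent}(P_{\rm SW}f)\le(1-\Lambda^{-12})\operatorname{Ent}f+1.\tag{4.10}$$

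It remains to reduce the additive error. The Potts measure on $N$ disjoint copies of $G$ satisfies (AT) with the same constant, and the Swendsen–Wang dynamics acts independently on the copies. Apply (4.10) to $f^{\otimes N}$ and divide by $N$. With $\Lambda_N=\lceil1000q^3C^2\log^3(qCnN)\rceil$ this gives
$$\operatorname{Ent}(P_{\rm SW}f)\le(1-\Lambda_N^{-12})\operatorname{Ent}f+1/N.$$
By iteration,
$$\operatorname{Ent}(P_{\rm SW}^tf)\le e^{-t/\Lambda_N^{12}}\operatorname{Ent}f+\Lambda_N^{12}/N.$$

Take $N=\lceil(qCn)^a\rceil$, where $a$ is a sufficiently large absolute constant. Then the last term is at most $1/100$, and $\Lambda_N=O(q^3C^2\ell^3)$. Since $J_e\le\ell$, every density satisfies
$$\operatorname{Ent}f\le\log(1/\min\pi)\le n\log q+J(E)\le n^2\ell.$$
Hence the relative entropy is at most $1/50$ after $O(\Lambda_N^{12}\ell)$ steps, and Pinsker's inequality proves the theorem. ∎

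**Remark 4.8.** We do not know whether the bound can be improved to $O_q(C\log(Cn))$ on all graphs. We also do not know whether (AT) can be replaced by a bound on the mixing time of $P_{\rm HB}$.

## 5. Applications

To verify (AT) we use the following consequence of a theorem of Chen and Eldan [CE].

**Lemma 5.1.** *Suppose that, for every $t\in[0,1]$, the vector $x=(\mathbf 1(\sigma_v=k))_{v,k}$ has a covariance matrix of norm at most $\alpha(t)$ under the Potts measure with couplings $tJ$ and arbitrary external fields. Then (AT) holds with $C=\exp\big(2\|J\|\int_0^1\alpha\big)$.*

*Proof.* Let $\Xi$ be a positive semidefinite matrix. Stochastic localization provides a martingale of probability measures $\pi_t\propto e^{-t\langle x,\Xi x\rangle/2+\langle y_t,x\rangle}\pi$ with $\pi_0=\pi$. If all measures of this form have covariance norm at most $\alpha(t)$, then
$$\mathbb E\operatorname{Ent}_{\pi_1}f\ge\exp\Big(-\|\Xi\|\int_0^1\alpha\Big)\operatorname{Ent}_\pi f,$$
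see [CE, Sec. 3.2]. Take $\Xi=(J+\|J\|I)\otimes I_q$. Then $\pi_t$ is a Potts measure with couplings $(1-t)J$ and external fields, and $\pi_1$ is a product measure. Apply (E2) to $\pi_1$, and then use (E1). ∎

The first application concerns the eigenvalue condition of Hayes [Ha], in the Potts form of [U, Sec. 2.5].

**Corollary 5.2.** *Fix $q\ge2$ and $0<\varepsilon<1$. On every graph with $\|J\|\le2\varepsilon$,*
$$t_{\rm mix}(P_{\rm SW})=O(\log^{37}n)\qquad\text{and}\qquad t_{\rm mix}(\tilde P_{\rm HB})=O(m\log(2m)),$$
*with constants that depend only on $q$ and $\varepsilon$. This includes all simple planar graphs of maximum degree $\Delta\ge6$ at inverse temperature $\beta\le\varepsilon/\sqrt{3(\Delta-3)}$.*

*Proof.* With couplings $tJ$, the influence of $u$ on $v$ is at most $\tanh(tJ_{uv}/2)\le tJ_{uv}/2$. The computation in [U, Sec. 2.5] allows arbitrary local fields. By [Ha, Thm. 6], the heat-bath dynamics then has spectral gap at least $(1-t\|J\|/2)/n$.

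Applied to linear functions of $x$, this gives $\alpha(t)=1/(2-t\|J\|)$. So Lemma 5.1 yields (AT) with $C=(1-\varepsilon)^{-2}$, and Theorems 3.1 and 4.1 apply. For the planar case, the adjacency matrix has norm at most $2\sqrt{3(\Delta-3)}$ by [Ha, Cor. 17]. ∎

The high-temperature bound for planar graphs in [U, Sec. 5.2] is a spectral gap of order $1/m$, with a constant that is exponentially small in $\Delta$. In Corollary 5.2 the degree may be of order $n$.

For the Ising model, a bound on the zero-field correlations suffices. Here $\Gamma$ is the matrix of spin correlations. Its norm is at most the susceptibility $\max_u\sum_v\Gamma(u,v)$.

**Corollary 5.3.** *Let $q=2$ and fix $\beta,\chi<\infty$. On every simple graph with all $J_e\le\beta$ and $\|\Gamma\|\le\chi$, we have $t_{\rm mix}(P_{\rm SW})=O(\log^{37}n)$, with a constant that depends only on $\beta$ and $\chi$.*

*Proof.* We verify (AT) as in [BD, CE]. In any external field, the covariances of the $\pm1$ spins are nonnegative by the FKG inequality. By [DSS] they are at most the zero-field correlations, which increase with the couplings. So Lemma 5.1 applies with $\alpha=\chi/2$. Finally, (2.1) gives $\|J\|\le(\beta+2)\chi$. ∎

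The last application carries Theorem 3.1 to low temperatures by duality. Let $G$ be connected and of genus $\mathbf g$, and let $J_e\equiv\beta$. Let $G^\dagger$ be the dual graph in a minimum genus embedding, and define $\beta^*$ by $(e^\beta-1)(e^{\beta^*}-1)=q$.

**Corollary 5.4.** *If the Potts measure on $G^\dagger$ at inverse temperature $\beta^*$ satisfies (AT) with constant $C$, then the random-cluster heat-bath dynamics on $G$ at inverse temperature $\beta$ satisfies*
$$t_{\rm mix}(\tilde P_{\rm HB})=O\big(q^{2\mathbf g+1}Cm\log(qm)\big).$$

*Proof.* Let $A^\dagger$ consist of the duals of the edges not in $A$. By [U, Sec. 5.4], the values of $c(A)-c(A^\dagger)-|A^\dagger|$ lie in an interval of length $2\mathbf g$. So the ratio of $\mu(A)$ to the dual measure of $A^\dagger$ varies by a factor of at most $q^{2\mathbf g}$.

By Theorem 3.1 for $G^\dagger$ and (E4), the measure $\mu$ has tensorization constant at most $q^{2\mathbf g}(1+2qC)$. The mixing bound follows as in Section 3. ∎
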